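\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\X{\mathbf{X}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\supp{{\rm supp}\,}
\def\tr{{\rm tr}\,}

\begin{document}

\title[Limits of Christoffel classification]{On the limits of Christoffel classification with noiseless labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's classifier assigns a point to the class with the largest Christoffel function. For compactly supported classes with noiseless labels, we prove that it is consistent whenever each class has a density on a real algebraic set. For a class with a bounded density on a real analytic arc or closed curve, algebraicity is also necessary: otherwise there is an absolutely continuous second class against which the whole curve is misclassified in all large degrees. We also construct two classes on the real line, with singular distributions and noiseless labels, for which the error tends to one.
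\end{abstract}

\maketitle

\section{Introduction}
This note is about the classifier of Lasserre \cite{L}. Given $m$ classes with distributions $\phi_1,\ldots,\phi_m$ on $\R^n$, it returns the index $j$ for which the Christoffel function $\Lambda^{\phi_j}_t(\x)$ of degree $t$ is largest. Suppose that the classes occupy disjoint bounded open sets whose closures meet in null sets, and have densities bounded from below. Then for large $t$ all points at a fixed distance from the boundaries receive the right label, and this remains true when large samples replace the $\phi_j$ \cite[Theorems 2.3 and 2.4]{L}.

However, labels are noiseless as soon as the $\phi_j$ are mutually singular. One class may, for instance, be a filament running through another. The nearest neighbor rule is consistent in all such problems \cite{DGL}. We ask how far the guarantee of \cite{L} can be extended in this direction.

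\paragraph{Contribution}
All distributions are compactly supported and all labels are noiseless. We prove three results.

(i) The error on a class tends to zero if this class has a density on a real algebraic set of any dimension, whatever the other classes are (Theorem \ref{th-positive}). No openness, separation or bound on the density is needed.

(ii) For a class with a bounded density on a real analytic arc or closed curve, this is exactly the limit. On \emph{every} such curve that is not algebraic, \emph{every} point is misclassified in \emph{all} large degrees against a suitable second class (Theorem \ref{th-curve}). That class occupies an open set and has a smooth density, bounded from below but possibly unbounded near the curve. For the graph of the exponential, a positive polynomial density suffices. The conclusion can fail if analyticity is lost at a single point.

(iii) Without any regularity the classifier can be as bad as possible. There are two classes in $[0,1]$ such that every point of either class is eventually assigned to the other (Theorem \ref{th-line}).

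We then prove versions of the three results for $N$ sample points per class. They hold when, respectively, $N/t^n\to\infty$, $N$ exceeds a constant times $t^n$, and $N\geq t^5$. In (ii) and (iii) a class charges the support of the other one, so there is no conflict with \cite{L}.

\paragraph{Earlier work}
The empirical Christoffel function has been analyzed for full-dimensional supports in \cite{LP,VBP} and for algebraic supports in \cite{PPL}. These papers concern the support and the density of one measure. The ingredients of (i) are standard, and the main results are (ii) and (iii).

It is known that polynomial inequalities detect algebraicity, by the theorems of Sadullaev \cite{S} and of Bos, Levenberg, Milman and Taylor \cite{BLMT}. On a transcendental curve, these theorems say that a uniform inequality fails \emph{somewhere}. This does not bound a classification error from below, and we need a statement at every point. We obtain it from Theorem \ref{th-approx}: on such a curve, polynomials approximate all analytic functions faster than geometrically. Its key step concerns the extremal function that defines the projective hull of Harvey and Lawson \cite{HL}. The structure theorem of Harvey, Lawson and Wermer \cite{HLW} for this hull assumes a stability condition, so we argue directly. We borrow Landau's comparison of two traces \cite{La}, Oka's embedding device, and the use of polynomials vanishing to high order, as in \cite{HLW} after Bishop. For sharp growth estimates on the exponential curve, see \cite{CP}.

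\subsection{Notation, definitions and preliminary results}
The space $\R[\x]_t$ of real polynomials of degree at most $t$ in $n$ variables has dimension $s(t)=\binom{n+t}{n}$. We write $\|\cdot\|_S$ for the supremum norm on $S$, $B(\x,r)$ for a closed ball, and $\mathcal H^k$ for Hausdorff measure. The positive constants $c,C$ do not depend on $t$ or $N$, and may change from line to line.

\paragraph{Christoffel function}
For a finite measure $\phi$ with compact support, the Christoffel function (CF) is
\[
\Lambda^\phi_t(\x):=\inf\Big\{\int p^2\,d\phi\::\:p\in\R[\x]_t,\ p(\x)=1\Big\},\qquad \x\in\R^n.
\]
This definition does not require an invertible moment matrix, and it is monotone in $\phi$. On $\supp\phi$, the function $1/\Lambda^\phi_t$ is the sum of the squares of an orthonormal basis of $\R[\x]_t|_{\supp\phi}$. Hence
\begin{equation}\label{trace}
\int(\Lambda^\phi_t)^{-1}\,d\phi=\dim\R[\x]_t|_{\supp\phi}.
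\end{equation}
If $\phi$ is a probability measure and $\phi_N$ is the empirical measure of $N$ independent draws, then testing with a fixed polynomial gives
\begin{equation}\label{mean}
\E\,\Lambda^{\phi_N}_t(\x)\leq\Lambda^\phi_t(\x).
\end{equation}
For the uniform distribution $\lambda$ on $[-1,1]$ we use the classical estimate
\begin{equation}\label{legendre}
\Lambda_t^\lambda(y)\asymp t^{-1}\sqrt{1-y^2}+t^{-2},\qquad |y|\leq1,\ t\geq1.
\end{equation}

\paragraph{The segment and the circle}
We treat two cases together.
\begin{itemize}
\item $I=[-1,1]$, $\rho(z)=\log|z+\sqrt{z^2-1}|\geq0$, $\omega$ is the arcsine law, and $\T_d$ is the space of real polynomials of degree at most $d$.
\item $I$ is the unit circle, $\rho(z)=|\log|z||$, $\omega$ is the uniform law, and $\T_d$ is the space of real trigonometric polynomials of degree at most $d$.
\end{itemize}
Let $U_r:=\{z\in\C:\rho(z)<r\}$. The following facts are classical, for $d\geq1$.
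\begin{itemize}
\item[(F1)] If $q\in\T_d$, then $\|q\|_I^2\leq(2d+1)\int q^2d\omega$ and $\|q\|_{U_r}\leq e^{dr}\|q\|_I$.
\item[(F2)] For each $z\in I$ there is $q\in\T_d$ with $q(z)=1$ and $\int q^2d\omega\leq C/d$.
\item[(F3)] If $h$ is holomorphic on $U_r$ and real on $I$, then some $q\in\T_d$ satisfies $\|h-q\|_I\leq C_re^{-dr}\|h\|_{U_r}$.
\end{itemize}

An \emph{analytic curve} is a set $\Gamma=\gamma(I)$, where $\gamma:I\to\R^n$ is real analytic and injective, with nonvanishing derivative. We fix $r_0>0$ such that $\gamma$ extends to an injective holomorphic immersion near $\overline U_{r_0}$. The curve is \emph{algebraic} if it lies in a real algebraic set of dimension one, and \emph{transcendental} otherwise. In the latter case $n\geq2$, and two coordinates of $\gamma$ are algebraically independent.

\subsection{Setting}
A \emph{noiseless problem} is a family $\phi_1,\ldots,\phi_m$ of compactly supported probability measures on $\R^n$, carried by pairwise disjoint Borel sets $\X_1,\ldots,\X_m$. Let $\phi_{j,N}$ be the empirical measure of $N$ independent draws from $\phi_j$. The ideal and empirical classifiers of \cite{L} are
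\[
\hat f_t(\x)=\arg\max_j\Lambda^{\phi_j}_t(\x),\qquad
\hat f^N_t(\x)=\arg\max_j\Lambda^{\phi_{j,N}}_t(\x).
\]
Their errors on class $j$ are
\[
e_j(t):=\phi_j\{\hat f_t\neq j\},\qquad e_j(t,N):=\E\,\phi_j\{\hat f^N_t\neq j\}.
\]
A tie counts as an error. None of our lower bounds relies on ties.

\section{Main results}
Sections \ref{sec-variety}--\ref{sec-line} deal with the ideal classifier, and Section \ref{sec-sample} with samples.

\subsection{Classes on real varieties}\label{sec-variety}
Call a finite measure \emph{algebraic} if it is a countable sum of measures $\nu$, each carried by a real algebraic set of some dimension $k\in\{0,\ldots,n\}$ and satisfying $\nu\ll\mathcal H^k$. Discrete measures and measures with a Lebesgue density are examples.

\begin{lemma}\label{lem-needle}
Let $\psi$ be a finite measure with compact support, and let $0\leq k\leq n$. If $\psi(B(\x,r))=o(r^k)$ as $r\to0$, then $t^k\Lambda^\psi_t(\x)\to0$. The hypothesis holds $\nu$-almost everywhere if $\nu$ is finite, $\nu\ll\mathcal H^k$ and $\nu\perp\psi$.
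\end{lemma}
\begin{proof}
Let $\supp\psi\subset B(\x,R)$, and let $b$ be the largest odd integer with $n^2(b-1)\leq t$. With $T_b$ the Chebyshev polynomial, put $q(v)=R\,T_b(v/R)/(vT_b'(0))$. Then $q(0)=1$, and $|q(v)|\leq\min(1,R/(b|v|))$ on $[-R,R]$. So $p(\y)=\prod_{i=1}^nq(y_i-x_i)^n$ lies in $\R[\x]_t$, equals $1$ at $\x$, and satisfies $p(\y)^2\leq C(1+t|\y-\x|)^{-2n}$ on $\supp\psi$. Therefore
\[
t^k\Lambda^\psi_t(\x)\leq C\sum_{i\geq0}2^{-(2n-k)i}\,\frac{\psi(B(\x,2^i/t))}{(2^i/t)^k},
\]
which tends to zero by dominated convergence.

For the last assertion, at $\nu$-almost every $\x$ we have $\psi(B(\x,r))=o(\nu(B(\x,r)))$ because $\nu\perp\psi$, and $\nu(B(\x,r))=O(r^k)$ because $\nu\ll\mathcal H^k$. See \cite[Theorems 2.12 and 6.9]{M}.
\end{proof}

\begin{theorem}\label{th-positive}
In a noiseless problem, suppose that the restriction of $\phi_j$ to $\bigcup_{i\neq j}\supp\phi_i$ is algebraic (for instance, zero). Then $e_j(t)\to0$ as $t\to\infty$.
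\end{theorem}
\begin{proof}
By Lemma \ref{lem-needle}, $\phi_j$ is a countable sum of measures $\nu$, each carried by an algebraic set $V$ of some dimension $k$, with
\begin{equation}\label{others}
t^k\Lambda^{\phi_i}_t\to0\quad\nu\mbox{-almost everywhere},\qquad\forall i\neq j.
\end{equation}
For the part of $\phi_j$ outside the other supports we take $V=\R^n$. It suffices to bound the error under each $\nu$.

The Hilbert function of $V$ satisfies $\dim\R[\x]_t|_V\leq C_Vt^k$. Since $\Lambda^{\phi_j}_t\geq\Lambda^\nu_t$, identity \eqref{trace} gives
\begin{equation}\label{own}
\nu\{\Lambda^{\phi_j}_t\leq\delta t^{-k}\}\leq C_V\,\delta,\qquad\forall\delta>0.
\end{equation}
By \eqref{others} and \eqref{own}, $\limsup_t\nu\{\hat f_t\neq j\}\leq C_V\delta$. Now let $\delta\to0$.
\end{proof}

\subsection{Polynomials on a transcendental curve}
On a transcendental curve, \eqref{trace} shows that the mean of $1/\Lambda_t^\phi$ is at least $t^2/2$. This mean could be produced by a set of vanishing measure, as happens in Proposition \ref{prop-sine} below. The next theorem rules this out for analytic curves.

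\begin{theorem}\label{th-approx}
Let $\Gamma=\gamma(I)$ be a transcendental analytic curve, let $0<r\leq r_0/2$ and let $L>0$. There is a constant $C$ such that, for every bounded holomorphic $h$ on $U_r$ that is real on $I$,
\[
\min_{p\in\R[\x]_t}\|h-p\circ\gamma\|_I\leq C\,e^{-Lt}\,\|h\|_{U_r},\qquad\forall t\geq1.
\]
\end{theorem}

We first prove two lemmas about a truncated version of Siciak's extremal function.

\paragraph{A truncated extremal function}
Fix a closed polydisc $\mathbb B\subset\C^n$, centered at $0$, that contains $\gamma(\overline U_{r_0})$. For $A>0$ and $z\in U_{r_0}$ let
\[
v_A(z):=\sup\Big\{\frac1t\log|p(\gamma(z))|\::\:t\geq1,\ p\in\C[\x]_t,\ \|p\|_\Gamma\leq1,\ \|p\|_{\mathbb B}\leq e^{At}\Big\}.
\]
The maximum principle gives $0\leq v_A\leq A\rho/r_0$. If $(t,p)$ is admissible for $A+\delta$, then $(\lceil kt(1+\delta/A)\rceil,p^k)$ is admissible for $A$. Letting $k\to\infty$ yields $v_{A+\delta}\leq(1+\delta/A)v_A$, and hence
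\begin{equation}\label{slope}
v_{A+\delta}\leq v_A+\delta/2\quad\mbox{on }U_{r_0/2},\qquad\forall\delta>0.
\end{equation}

A \emph{system} of degree $d\geq1$ is a vector $P=(p_1,\ldots,p_l)$ of elements of $\C[\x]_d$ whose span contains $1,x_1,\ldots,x_n$. Let $\F_A$ be the family of functions $u=d^{-1}\log|P\circ\gamma|$, where $P$ is a system with $|P|<1$ on $\Gamma$ and $|P|<e^{Ad}$ on $\mathbb B$. Here $|\cdot|$ is the Euclidean norm. The map $[P\circ\gamma]$ into projective space is an injective immersion. So $u$ is smooth near $\overline U_{r_0}$, and its Riesz measure $\mu_u:=\Delta u/(2\pi)$ has a positive density.

We have $\sup\F_A=v_A$. For one inequality, pair $P$ with unit vectors. For the other, use the systems $(\alpha p,\epsilon,\epsilon x_1,\ldots,\epsilon x_n)$ with $\alpha<1$ and $\epsilon$ small. Moreover any two members of $\F_A$ have a common majorant in $\F_A$. Indeed, if they come from $P,P'$ of degrees $d,d'$, take the system $(P^{\otimes kd'},P'^{\otimes kd})$ of degree $kdd'$ with $k$ large.

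Let $w_A$ be the upper semicontinuous regularization of $v_A$. By Choquet's lemma and the Brelot--Cartan theorem \cite{K,R}, $w_A$ is subharmonic and there are $u_i\in\F_A$ with
\begin{equation}\label{choquet}
u_1\leq u_2\leq\cdots,\qquad u_i\to w_A\ \mbox{ outside a polar set }E_A.
\end{equation}

The first lemma says that a nearly extremal function has little Riesz mass away from $I$. The idea is that such mass can be exchanged for extra zeros near $I$.

\begin{lemma}\label{lem-mass}
Let $D=U_r$ with $0<r<r_0/2$, let $G>0$ be the Green function of $D$, and let $\kappa:=\min_{z\in I}G(z,1)>0$. For every $u\in\F_A$ and every nonempty open set $O\subset U_{r_0/2}\setminus\overline D$,
\[
\mu_u(O)\leq\frac4\kappa\,\sup_O\,(v_A-u).
\]
\end{lemma}
\begin{proof}
Let $u$ come from a system $P$ of degree $d$ and length $l$. Put $\mu=\mu_u$, $\beta=\mu(O)>0$ and $\delta=\kappa\beta/2$. Choose $r'<r$ so that $\Omega:=U_{r'}\cup O$ satisfies $\mu(\Omega)>\mu(D)+3\beta/4$. Below, $t=kd$ and $k\to\infty$, while $P$ is fixed.

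\emph{Step 1: a large space of polynomials.}
Let $\mathcal E$ be the space of symmetric tensors in $(\C^l)^{\otimes k}$. Its dimension is at most $(k+1)^l$. For $\xi\in\mathcal E$, the polynomial $p_\xi(\x):=\langle P(\x)^{\otimes k},\xi\rangle$ has degree at most $t$, and $|p_\xi|\leq|\xi|\,|P|^k$. Put $a(z)=P(\gamma(z))/|P(\gamma(z))|$ and define a positive semidefinite operator $T$ on $\mathcal E$ by
\[
\langle T\xi,\xi\rangle=t\int_\Omega|\langle a(z)^{\otimes k},\xi\rangle|^2\,d\mu(z)
=t\int_\Omega|p_\xi\circ\gamma|^2e^{-2tu}\,d\mu.
\]
Then
\[
\tr T=t\mu(\Omega),\qquad\tr T^2=t^2\int_\Omega\int_\Omega|\langle a(z),a(w)\rangle|^{2k}\,d\mu(w)\,d\mu(z).
\]
By injectivity, $|\langle a(z),a(w)\rangle|<1$ for distinct $z,w\in\overline\Omega$. Let $\mu'$ be the density of $\mu$. Since $\partial_z\partial_{\bar z}\log|P\circ\gamma|^2=\pi d\,\mu'$, Taylor's formula gives, uniformly near the diagonal,
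\[
\log|\langle a(z),a(w)\rangle|^2=-\pi d\,\mu'(z)\,|z-w|^2+O(|z-w|^3).
\]
By Laplace's method the inner integral is at most $(1+o(1))/t$, uniformly in $z$. Thus $\tr T^2\leq(1+o(1))\,t\mu(\Omega)$.

Let $\mathcal S$ be spanned by the eigenvectors of $T$ with eigenvalue at least $(k+1)^{-l}$. The other eigenvalues sum to at most $1$. So, by the Cauchy--Schwarz inequality,
\begin{equation}\label{count}
\dim\mathcal S\geq\frac{(\tr T-1)^2}{\tr T^2}\geq(1-o(1))\,t\mu(\Omega).
\end{equation}

\emph{Step 2: prescribing zeros.}
Choose finite sets $Z_t\subset D$ whose counting measures, divided by $t$, converge weakly to $\mu|_D$ plus an atom of mass $2\beta/3$ at the point $1$, with convergence of the total masses. By \eqref{count}, $\#Z_t<\dim\mathcal S$ for large $k$. So there is a unit vector $\xi\in\mathcal S$ such that $h_t:=p_\xi\circ\gamma$ vanishes on $Z_t$.

We have $t^{-1}\log|h_t|\leq u$ on $\partial D$. The Poisson--Jensen formula therefore gives
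\[
\frac1t\log|h_t(z)|-u(z)\leq\int_DG(z,w)\,d\mu(w)-\frac1t\sum_{w\in Z_t}G(z,w),\qquad z\in D.
\]
The integral is continuous in $z$, and $G$ is nonnegative and lower semicontinuous on $D\times D$. Applying weak convergence along convergent sequences $z_t$, we get, for every compact $K\subset D$,
\begin{equation}\label{descent}
\limsup_{k\to\infty}\ \max_K\Big(\frac1t\log|h_t|-u\Big)\leq-\frac{2\beta}3\,\min_KG(\cdot,1)<0.
\end{equation}

\emph{Step 3: comparison with $v_A$.}
Take $K=I$ in \eqref{descent}. For large $k$ this gives $\|p_\xi\|_\Gamma\leq e^{-\delta t}$, so $e^{\delta t}p_\xi$ is admissible in the definition of $v_{A+\delta}$.

Next take $K=\overline U_{r'}$. The contribution of $U_{r'}$ to $\langle T\xi,\xi\rangle$ is then exponentially small, whereas $\langle T\xi,\xi\rangle\geq(k+1)^{-l}$. Hence there is $z_t\in O$ with $t^{-1}\log|h_t(z_t)|\geq u(z_t)-o(1)$. With \eqref{slope},
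\[
u(z_t)+\delta-o(1)\leq v_{A+\delta}(z_t)\leq v_A(z_t)+\delta/2.
\]
So $\sup_O(v_A-u)\geq\delta/2=\kappa\beta/4$.
\end{proof}

\begin{lemma}\label{lem-harmonic}
The function $w_A$ is harmonic on $U_{r_0/2}\setminus I$. If $\Gamma$ is transcendental, then $w_A\to\infty$ locally uniformly on this set as $A\to\infty$.
\end{lemma}
\begin{proof}
Let $W$ be an open disc with closure in $U_{r_0/2}\setminus I$, and choose $D$ as in Lemma \ref{lem-mass} with $\overline D\cap W=\emptyset$. Fix $\epsilon>0$, and take $u_i$ from \eqref{choquet}. The sets $O_i=\{z\in W:w_A(z)-u_i(z)<\epsilon\}$ are open, increase with $i$, and cover $W\setminus E_A$.

Lemma \ref{lem-mass} gives $\mu_{u_{i'}}(O_i)\leq4\epsilon/\kappa$ for all $i'\geq i$. Since $\mu_{u_{i'}}$ converges vaguely to the Riesz measure $\mu_{w_A}$, we get $\mu_{w_A}(O_i)\leq4\epsilon/\kappa$. The Riesz measure of a bounded subharmonic function does not charge polar sets. Hence $\mu_{w_A}(W)\leq4\epsilon/\kappa$ for all $\epsilon$, and $w_A$ is harmonic on $W$.

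Now let $\Gamma$ be transcendental, and fix one such $D$. We have $\dim\R[\x]_t|_\Gamma\geq\binom{t+2}2$. So for each $t$ there is $p\in\R[\x]_t$ such that $\|p\|_\Gamma=1$ and $p\circ\gamma$ vanishes at $1$ to order at least $t^2/2$. The Poisson--Jensen formula gives $\|p\circ\gamma\|_{\partial D}\geq e^{\kappa t^2/2}$. As $p$ is admissible for large $A$, it follows that $\sup_A\sup_{\partial D}w_A\geq\kappa t/2$, for every $t$.

The $w_A$ increase with $A$. By Harnack's theorem they tend to infinity locally uniformly on some component of $U_{r_0/2}\setminus I$. For the segment there is only one component. For the circle, $\gamma(1/\bar z)=\overline{\gamma(z)}$ implies $w_A(1/\bar z)=w_A(z)$, and this symmetry exchanges the two components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-approx}]
By Lemma \ref{lem-harmonic}, choose $A$ with $w_A>L+1$ on $\{r/3\leq\rho\leq r/2\}$. A polar set has zero length, and $\rho$ is locally Lipschitz off $I$. So there is $r'\in[r/3,r/2]$ with $\partial U_{r'}\cap E_A=\emptyset$. By \eqref{choquet} and compactness, some $u=d^{-1}\log|P\circ\gamma|\in\F_A$ exceeds $L+1$ on $\partial U_{r'}$.

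Let $\Omega=\{z\in U_{r'}:u(z)<L+1\}$, which contains $I$. The map $\Phi=P\circ\gamma$ is a proper holomorphic embedding of $\Omega$ into the ball $\mathcal B=\{|\zeta|<e^{(L+1)d}\}$ of $\C^l$. A holomorphic function on a closed complex submanifold of a ball extends to the ball \cite[Section 7.4]{H}. So $H\mapsto H\circ\Phi$ is a continuous linear surjection $\mathcal O(\mathcal B)\to\mathcal O(\Omega)$ of Fr\'echet spaces. By the open mapping theorem there is $C$, independent of $h$, such that $h=H\circ\Phi$ on $\Omega$ for some $H\in\mathcal O(\mathcal B)$ with
\[
|H(\zeta)|\leq C\|h\|_{U_r}\quad\mbox{for }|\zeta|\leq e^{Ld}.
\]
By Cauchy's estimates, the homogeneous part $H_i$ of degree $i$ satisfies $|H_i(\zeta)|\leq Ce^{-Ldi}\|h\|_{U_r}$ for $|\zeta|\leq1$. Since $|\Phi|<1$ on $I$, the real part of $\sum_{i\leq t/d}H_i(P(\x))$ is the required polynomial.
\end{proof}

\subsection{A class on a transcendental curve}

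\begin{theorem}\label{th-curve}
Let $\Gamma\subset\R^n$ be a transcendental analytic curve. There are a cube $Q$ and a probability measure $\phi_2$ on $\X_2=({\rm int}\,Q)\setminus\Gamma$, with a smooth density bounded from below by a positive constant, such that the following holds. For every probability measure $\phi_1$ on $\X_1=\Gamma$ with a bounded density with respect to arc length,
\[
\lim_{t\to\infty}\ \sup_{\x\in\Gamma}\ \frac{\Lambda^{\phi_1}_t(\x)}{\Lambda^{\phi_2}_t(\x)}=0.
\]
In particular, $\hat f_t=2$ on all of $\X_1$ for all large $t$.
\end{theorem}
\begin{proof}
\emph{Construction.}
Fix an integer $K\geq1$, and apply Theorem \ref{th-approx} with $L$ large, together with (F1). For all large $t$ we obtain
\begin{equation}\label{gain}
\forall q\in\T_{Kt}\quad\exists p\in\R[\x]_{\lfloor t/2\rfloor}:\qquad\|q-p\circ\gamma\|_I\leq e^{-t}\|q\|_I.
\end{equation}
So there are nondecreasing integers $K_t\to\infty$, with $1\leq K_t\leq\sqrt t$, such that \eqref{gain} holds with $K=K_t$ for all $t\geq t_1$. Put $\eta_t=K_t^{-1/2}$, so that $\eta_t\geq t^{-1/4}$.

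Let $g_i$ be a smooth probability density supported in $B(0,e^{-i^2})$. Let $Z$ be a random vector with density
\[
(1-\eta_{t_1})g_0+\sum_{i\geq t_1}(\eta_i-\eta_{i+1})g_i.
\]
This density is smooth off the origin, and $|Z|\leq e^{-t^2}$ with probability at least $\eta_t$. Let $S$ have law $\omega$ and be independent of $Z$. Choose a closed cube $Q\supset\Gamma+B(0,1)$. Define $\phi_2$ as the average of the law of $\gamma(S)+Z$ and the uniform law on $Q$. Its density has the stated properties.

\emph{Three properties.}
Write $\phi_1=\gamma_*\sigma$, where $\sigma\leq M\omega$ for some $M\geq1$. By Chebyshev's growth inequality in each variable and Cauchy's estimates, there is $a$ such that every $p\in\R[\x]_t$ with $\|p\|_Q\leq4(9n)^t$ satisfies $|p|+|\nabla p|\leq e^{at}$ on $Q\cup\gamma(\overline U_{r_0})$. By (F3) there is then an integer $b$ such that, for every such $p$,
\begin{equation}\label{lowdegree}
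\exists q\in\T_{bt}:\qquad\|p\circ\gamma-q\|_I\leq e^{-t}.
\end{equation}
Consider the following properties of two probability measures $\nu_1,\nu_2$ at degree $t$.
\begin{itemize}
\item[(a)] $\nu_1=\gamma_*\sigma'$, where $\int q^2d\sigma'\leq2M\int q^2d\omega$ for all $q\in\T_{K_tt}$.
\item[(b)] $\nu_2$ dominates the image under $(z,\y)\mapsto\gamma(z)+\y$ of a measure $\tau$ on $I\times B(0,e^{-t^2})$ with $\int q(z)^2d\tau\geq\frac14\eta_t\int q^2d\omega$ for all $q\in\T_{bt}$.
\item[(c)] $\nu_2\{|p|>(9n)^{-t}\|p\|_Q\}\geq1/16$ for all nonzero $p\in\R[\x]_t$.
\end{itemize}
The pair $(\phi_1,\phi_2)$ satisfies (a) and (b) by construction. The Remez inequality of \cite{BG} states that $\|p\|_Q\leq(4n|Q|/|E|)^t\|p\|_E$ for measurable $E\subset Q$ of positive volume. So the set in (c) fills at least half of $Q$, and its $\phi_2$-measure is at least $1/4$.

We now use only (a)--(c). Let $\x=\gamma(z_0)$ and let $t$ be large. All constants are uniform in $z_0$, $\nu_1$ and $\nu_2$.

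\emph{The first score.}
By (F2), take $q\in\T_{K_tt}$ with $q(z_0)=1$ and $\int q^2d\omega\leq C/(K_tt)$. Then $\|q\|_I\leq C$ by (F1). Test with $p/p(\x)$, where $p$ is given by \eqref{gain}. Using (a),
\begin{equation}\label{score1}
\Lambda^{\nu_1}_t(\x)\leq\Lambda^{\nu_1}_{\lfloor t/2\rfloor}(\x)\leq C\Big(\frac M{K_tt}+e^{-2t}\Big)\leq\frac{CM\eta_t^2}t.
\end{equation}

\emph{The second score.}
Let $p\in\R[\x]_t$ satisfy $p(\x)=1$ and $\int p^2d\nu_2\leq1$. By (c), $\|p\|_Q\leq4(9n)^t$, so we may take $q$ from \eqref{lowdegree}. For $z\in I$ and $|\y|\leq e^{-t^2}$,
\[
|p(\gamma(z)+\y)-q(z)|\leq e^{-t}+e^{at-t^2}\leq2e^{-t}.
\]
Also $|q(z_0)|\geq1/2$. By (b) and (F1),
\[
\int p^2d\nu_2\geq\frac12\int q^2d\tau-4e^{-2t}\geq\frac{\eta_t}{32(2bt+1)}-4e^{-2t}.
\]
Hence
\begin{equation}\label{score2}
\Lambda^{\nu_2}_t(\x)\geq c\,\eta_t/t.
\end{equation}
The ratio of the two scores is at most $CM\eta_t$, which tends to zero.
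\end{proof}

Theorems \ref{th-positive} and \ref{th-curve} together give a characterization.

\begin{corollary}
Let $\phi_1$ be a probability measure with a bounded density with respect to arc length on an analytic curve $\Gamma$. Then $e_1(t)\to0$ in every noiseless problem with first class $\phi_1$ if and only if $\Gamma$ is algebraic.
\end{corollary}

\begin{remark}
The failure extends to cylinders over $\Gamma$, such as the Swiss roll. Indeed, by the definition of the CF,
\[
\Lambda^{\phi_1\otimes\lambda}_t(\x,y)\leq\Lambda^{\phi_1}_{\lfloor t/2\rfloor}(\x)\,\Lambda^\lambda_{\lfloor t/2\rfloor}(y),\qquad
\Lambda^{\phi_2\otimes\lambda}_t(\x,y)\geq\Lambda^{\phi_2}_t(\x)\,\Lambda^\lambda_t(y).
\]
By \eqref{legendre}, \eqref{score1} and \eqref{score2}, the ratio tends to zero uniformly on $\Gamma\times[-1,1]$.
\end{remark}

\paragraph{Two examples}
For a concrete curve the second class can be very regular.

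\begin{proposition}\label{prop-exp}
Let $\phi_1$ be the image of $\lambda$ under $z\mapsto(z,e^z)$, and let $\Gamma$ be its support. There is a probability measure $\phi_2$ with a positive polynomial density on the disc $B(0,4)$ such that $\hat f_t=2$ on $\Gamma$ for all large $t$.
\end{proposition}
\begin{proof}
Put $s=s(t)=\binom{t+2}2$. The polynomial $W(\zeta)=\prod_{j=0}^t(\zeta-j)^{t-j+1}$ has degree $s$. Interpolate $\zeta\mapsto e^{\zeta z}$ at the zeros of $W$, with multiplicities, and evaluate the interpolant at $\zeta=i\theta$, where $|\theta|\leq s/10$. The result is a combination of the functions $z^ke^{jz}$ with $j+k\leq t$. By Hermite's formula, its distance to $e^{i\theta z}$ for $z\in[-1,1]$ is
\[
\Big|\frac{W(i\theta)}{2\pi i}\oint_{|\zeta|=s}\frac{e^{\zeta z}\,d\zeta}{(\zeta-i\theta)W(\zeta)}\Big|
\leq2e^s\Big(\frac{s/10+t}{s-t}\Big)^s\leq2^{-s}
\]
for large $t$. Multiply by $e^{-i\theta z_0}$, average over $\theta$ and take real parts. We obtain $p\in\R[\x]_t$ such that $p(z,e^z)$ is within $2^{-s}$ of $(\sin v)/v$, where $v=s(z-z_0)/10$. The square of the latter function has $\lambda$-integral at most $5\pi/s$. Thus $s(t)\Lambda^{\phi_1}_t\leq16$ on $\Gamma$ for large $t$.

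If $\phi_2$ has a positive continuous density $g$ on $B(0,4)$, then $s(t)\Lambda^{\phi_2}_t\to g/g_*$ locally uniformly in the open disc \cite{KL}. Here $g_*(\x)=(8\pi)^{-1}(16-|\x|^2)^{-1/2}$. The curve $\Gamma$ is a compact null set in the open disc. So, by the Weierstrass theorem, some positive polynomial probability density satisfies $g>17g_*$ on $\Gamma$.
\end{proof}

If $e^z$ is replaced by any of its Taylor polynomials, then $e_1(t)\to0$ against the same $\phi_2$, by Theorem \ref{th-positive}.

The next curve is analytic except at one point, and none of its subarcs is algebraic. It is of class $C^k$ if $a\geq2k+1$.

\begin{proposition}\label{prop-sine}
Let $a\geq1$ be an integer, and let $\phi_1$ be the image of $\lambda$ under $z\mapsto(z,z^a\sin(1/z))$. Then $e_1(t)\to0$ in every noiseless problem with first class $\phi_1$.
\end{proposition}
\begin{proof}
Fix $z_0\in(-1,1)\setminus\{0\}$ with $\sin(1/z_0)\neq0$. Let $p\in\R[\x]_t$ and $h(z)=p(z,z^a\sin(1/z))$, with $h(z_0)=1$ and $\int h^2d\lambda\leq1$. The function
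\[
H(\zeta)=h(1/\zeta)\,(\sin\zeta)^{at+1}/\zeta
\]
is entire of exponential type $O(t)$, and $\int_{\R\setminus[-1,1]}H^2\leq2$. By Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Ko}, an entire function of exponential type $b$ in $L^2(\R)$ has norm at most $e^{C(b+1)}$ times its norm in $L^2(\R\setminus[-1,1])$. With the Paley--Wiener theorem this gives $|H(\zeta)|\leq e^{Ct}$ for $|{\rm Im}\,\zeta|\leq1$.

Hence $|h|\leq e^{Ct}$ on a fixed disc around $z_0$. On a smaller interval centered at $z_0$, $h$ is therefore within $e^{-t}$ of a Taylor polynomial of degree $O(t)$. By \eqref{legendre}, $\int h^2d\lambda\geq c(z_0)/t$ for large $t$. So $\liminf_t t\Lambda^{\phi_1}_t>0$ at $\phi_1$-almost every point. Since $\phi_1\ll\mathcal H^1$, Lemma \ref{lem-needle} with $k=1$ completes the proof.
\end{proof}

\subsection{A problem in which every point is misclassified}\label{sec-line}
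In Theorem \ref{th-curve} the error on the second class tends to zero. We now make both classes fail. Each class consists of Cantor sets, and each of these is surrounded by smaller Cantor sets of the other class.

\begin{theorem}\label{th-line}
There are nonatomic probability measures $\phi_1,\phi_2$, carried by disjoint Borel sets $\X_1,\X_2\subset[0,1]$, such that for $\{i,i'\}=\{1,2\}$,
\[
\lim_{t\to\infty}\ \Lambda^{\phi_i}_t(x)/\Lambda^{\phi_{i'}}_t(x)=0,\qquad\forall x\in\X_i.
\]
Consequently $e_1(t)\to1$ and $e_2(t)\to1$.
\end{theorem}
\begin{proof}
\emph{One piece.}
Let $\ell_0=1$ and $\ell_k=\exp(-2^{k^2})$ for $k\geq1$. Start from $[0,1]$, and at step $k$ keep the two end subintervals of length $\ell_k$ in each current interval. This gives $2^k$ intervals of \emph{level} $k$, at mutual distance at least $\ell_{k-1}/3$. Let $F$ be the limiting Cantor set, and let $\sigma$ be the measure on $F$ that gives mass $2^{-k}$ to each interval of level $k$.

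For each $j\geq1$, divide each interval of level $j$ into $M_j=\lceil1/\ell_j\rceil$ equal cells. Choose one point outside $F$ in the interior of each cell, all these points being distinct. They accumulate only on $F$. So we can surround them by pairwise disjoint closed intervals, called \emph{slots}, each contained in its cell and disjoint from $F$. A slot $J$ is at distance $\epsilon_J\in(0,1)$ from $F$. It is also at positive distance from the union of the other slots, because slots of level $j$ lie within $\ell_j$ of $F$. For a slot $J$ of level $j$, set
\[
w_J=4^{-j}/M_j,\qquad\delta_J=\exp(-\epsilon_J^{-4})<1/2.
\]
Then $\sum_Jw_J=1$. Let $T_J$ be the increasing affine map of $[0,1]$ onto $J$.

\emph{The two classes.}
For a finite word $\alpha=J_1\cdots J_d$ of slots put $T_\alpha=T_{J_1}\circ\cdots\circ T_{J_d}$ and $\delta_\alpha=\delta_{J_d}$. For the empty word, $T_\emptyset$ is the identity and $\delta_\emptyset=1/2$. The pieces $F_\alpha=T_\alpha(F)$ are pairwise disjoint. Define their masses by
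\[
m_\emptyset=1,\qquad m_{\alpha J}=\delta_\alpha\,m_\alpha\,w_J.
\]
The proper extensions of $\alpha$ have total mass at most $2\delta_\alpha m_\alpha$. Let $\X_1$ be the union of the $F_\alpha$ over the words of even length, and let $\phi_1$ be the normalized sum of the corresponding measures $m_\alpha(T_\alpha)_*\sigma$. Define $\X_2$ and $\phi_2$ in the same way with the words of odd length.

Fix $\alpha$ and $x\in F_\alpha$. Let $\phi$ be the distribution of the class of $x$, and $\psi$ the other one. The CF is invariant under affine changes of variable, so we apply $T_\alpha^{-1}$. Now $x\in F$, and both measures are supported in some interval $[-R,R]$ with $R\geq1$. Constants may depend on $\alpha$.

\emph{The score of the right class.}
Let $k$ be the largest integer with $2^{k^2}\leq t^{1/3}$. Take $x$ as a node, together with one point in each of the other intervals of level $k$. Let $q$ be the Lagrange polynomial that equals $1$ at $x$ and $0$ at the other nodes. For large $t$, on $[-R,R]$,
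\[
|q|+|q'|\leq2^k(6R/\ell_{k-1})^{2^k}\leq\ell_k^{-1/2},
\]
because the logarithm of the middle term is $O(2^{k^2-k})$. So $q$ varies by at most $\ell_k^{1/2}$ on each interval of level $k$, and $\int q^2d\sigma\leq5\cdot2^{-k}$. Moreover $q^2\leq\exp(t^{1/3})$ on $[-R,R]$. Test with
\[
p(y)=q(y)\Big(1-\frac{(y-x)^2}{4R^2}\Big)^{\lfloor t/4\rfloor},
\]
which has degree at most $t$.

The pieces whose words do not begin with $\alpha$ stay at a fixed positive distance from $F$. Inside a slot $J$, the measure $\phi$ charges only pieces indexed by proper extensions of $\alpha J$. If $\epsilon_J<t^{-1/4}$, then $\delta_J\leq e^{-t}$, so all such slots together have $\phi$-measure at most $Ce^{-t}$. At distance at least $t^{-1/4}$ from $F$, the second factor of $p$ is at most $e^{-c\sqrt t}$. Therefore
\begin{equation}\label{line1}
\Lambda^\phi_t(x)\leq C2^{-k}+Ce^{t^{1/3}}\big(e^{-t}+e^{-c\sqrt t}\big)\leq C2^{-k}.
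\end{equation}

\emph{The score of the wrong class.}
Every slot satisfies $\psi(J)\geq c\,w_J$. Let $j$ be the least integer with $1/\ell_j\geq12t^2$, and let $I_j\supset I_{j+1}$ be the intervals of levels $j$ and $j+1$ that contain $x$. A subinterval of $I_j$ of length $\ell_j/(4t^2)$ contains at least $M_j/(12t^2)$ whole cells of level $j$. Hence
\begin{equation}\label{intervals}
\psi(I')\geq c\,4^{-j}t^{-2}\ \mbox{ for each such subinterval }I',\qquad\psi(I_{j+1})\geq c\,4^{-j}.
\end{equation}
Let $p$ have degree at most $t$, with $p(x)=1$, and put $H=\|p\|_{I_j}$. Markov's polynomial inequality gives $|p'|\leq2t^2H/\ell_j$ on $I_j$. If $H\geq t$, then $|p|\geq t/2$ on one of the subintervals $I'$. If $H<t$, then $|p'|\leq\ell_j^{-3}$ on $I_j$, and since $\ell_{j+1}\leq\ell_j^8$ we get $p\geq1/2$ on $I_{j+1}$. In both cases \eqref{intervals} gives $\int p^2d\psi\geq c\,4^{-j}$. So
\begin{equation}\label{line2}
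\Lambda^\psi_t(x)\geq c\,4^{-j}.
\end{equation}

Finally $k\asymp\sqrt{\log t}$ and $j=O(\sqrt{\log\log t})$, so $4^j2^{-k}\to0$. The assertion on the errors follows by dominated convergence.
\end{proof}

\subsection{Application to the empirical classifier}\label{sec-sample}
All three results persist when the degree grows with the sample size. In part (ii) the degree may even be chosen from the data, within the stated range.

\begin{theorem}\label{th-sample}
(i) Under the hypothesis of Theorem \ref{th-positive}, $e_j(t,N)\to0$ when $t\to\infty$ and $N/s(t)\to\infty$.

(ii) Let $\phi_1,\phi_2$ be as in Theorem \ref{th-curve}. There are $t_0$ and an absolute constant $c_0$ with the following property. Almost surely, for all large $N$, we have $\hat f^N_t=2$ on all of $\Gamma$, for every $t\geq t_0$ with $c_0s(t)\leq N$.

(iii) For the problem of Theorem \ref{th-line}, $e_1(t,N)$ and $e_2(t,N)$ tend to $1$ when $t\to\infty$ and $N\geq t^5$.
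\end{theorem}
\begin{proof}
(i) Let $\nu,V,k$ be as in the proof of Theorem \ref{th-positive}, and let $\x(0),\ldots,\x(N)$ be independent with law $\phi_j$. The last $N$ points define $\phi_{j,N}$. Let $\Pi$ be the orthogonal projection of $\R^{N+1}$ onto $\{(p(\x(i)))_i:p\in\R[\x]_t\}$. Then
\[
\Pi_{00}=\sup_p\frac{p(\x(0))^2}{\sum_{i=0}^Np(\x(i))^2}=\frac1{1+N\Lambda^{\phi_{j,N}}_t(\x(0))}.
\]
The principal submatrix of $\Pi$ indexed by the points in $V$ has eigenvalues in $[0,1]$ and rank at most $C_Vt^k$. So its trace is at most $C_Vt^k$. By exchangeability, $\E[1_V(\x(0))\Pi_{00}]\leq C_Vt^k/(N+1)$. It follows that
\[
\E\,\nu\{\Lambda^{\phi_{j,N}}_t\leq\delta t^{-k}\}\leq(1+N\delta t^{-k})\,\frac{C_Vt^k}{N+1}\leq C_V\Big(\delta+\frac{t^k}N\Big).
\]
For $i\neq j$, \eqref{mean} and \eqref{others} give $\E\,\nu\{\Lambda^{\phi_{i,N}}_t>\delta t^{-k}\}\to0$. We conclude as in Theorem \ref{th-positive}.

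(ii) By \eqref{score1} and \eqref{score2}, there is $t_0$ such that (a)--(c) for $(\phi_{1,N},\phi_{2,N})$ at a degree $t\geq t_0$ imply $\hat f^N_t=2$ on $\Gamma$. We bound the probability that one of these properties fails. Note that $N\geq s(t)\geq t^2/2$.

The matrix Chernoff inequalities \cite{T} say the following. Let $\overline Y$ be the mean of $N$ independent copies of a positive semidefinite $D\times D$ matrix $Y$ with $\|Y\|\leq R$. Suppose that the spectrum of $\E Y$ lies in $[\alpha,\beta]$. Then
\[
{\rm Prob}\{\lambda_{\max}(\overline Y)>2\beta\}\leq De^{-N\beta/(3R)},\qquad
{\rm Prob}\{\lambda_{\min}(\overline Y)<\alpha/2\}\leq De^{-N\alpha/(8R)}.
\]
Let $\mathbf q_d$ be the vector of an $\omega$-orthonormal basis of $\T_d$, so that $|\mathbf q_d|^2\leq2d+1$ on $I$.
\begin{itemize}
\item For (a), take $Y=\mathbf q_d\mathbf q_d^T$ at a point with law $\sigma$, with $d=K_tt\leq t^{3/2}$ and $\beta=M$.
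\item For (b), generate a draw from $\phi_2$ by first choosing one of its two components. Take $Y=\mathbf q_{bt}(S)\mathbf q_{bt}(S)^T$ if the draw is $\gamma(S)+Z$ with $|Z|\leq e^{-t^2}$, and $Y=0$ otherwise. Here $\alpha=\eta_t/2\geq t^{-1/4}/2$.
\end{itemize}
Both failure probabilities are at most $CN\exp(-cN^{1/4})$.

For (c), one of the two sets $\{\pm p>(9n)^{-t}\|p\|_Q\}$ has $\phi_2$-measure at least $1/8$. The positivity sets of elements of $\R[\x]_t$ form a class of VC dimension at most $s=s(t)$. By the Vapnik--Chervonenkis inequality and Sauer's lemma \cite[Chapters 12 and 13]{DGL}, the probability that $\phi_{2,N}$ and $\phi_2$ differ by more than $1/16$ on one of these sets is at most $8(eN/s)^se^{-N/8192}$. This is at most $8e^{-N/10^4}$ when $N\geq c_0s$, for a large absolute constant $c_0$.

For each $N$ there are at most $N$ degrees to consider. The bounds are therefore summable over $t$ and $N$, and the Borel--Cantelli lemma applies.

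(iii) Fix $x\in\X_1\cup\X_2$, and use the notation of the proof of Theorem \ref{th-line}. The lower bounds in \eqref{intervals} are at least $t^{-2-o(1)}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-2e^{-\sqrt t/2}$ the measures $\psi_N$ and $\psi$ differ by at most $t^{-9/4}$ on every interval. On this event and for large $t$, \eqref{intervals} holds for $\psi_N$ with a smaller constant, and hence so does \eqref{line2}. By \eqref{mean} and \eqref{line1}, $4^j\Lambda^{\phi_N}_t(x)\to0$ in probability. So $x$ is misclassified with probability tending to one, and we integrate over $x$.
\end{proof}

\section{Conclusion}
Consistency of the Christoffel classifier extends from separated open classes to all noiseless problems with algebraic distributions. Among analytic curves with bounded densities it extends no further, and among general noiseless problems the limiting error can equal one. The reason is that a CF measures mass at a resolution that depends on the class. When polynomials resolve a class especially finely, its score on its own points is small, and a class with less mass near those points can win.

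Two questions remain. We do not know whether algebraicity is necessary for analytic manifolds of higher dimension, apart from the cylinders treated above. Nor do we know for which transcendental curves the second class can be given a bounded density, as in Proposition \ref{prop-exp}.

\end{document}
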